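# Spatial Adaptation with a Fixed Gaussian Prior in Orthogonal Polynomial Models for Conditional Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We model a conditional density as the normalized square of a Legendre series. The coefficients are independent centered normals, with standard deviation $\exp(-\log^\kappa m)$ at degree $m$ for a fixed $\kappa\ge2$. The prior has no random hyperparameter and does not depend on the sample size. For bounded true densities and covariates in an interior cube, we prove an oracle inequality over local approximations with a spatially varying bandwidth. Up to logarithmic factors, the posterior attains the minimax Hellinger rate when the square root of the density is Hölder of any order. If the covariate density is bounded, it also does so over Besov classes that are inhomogeneous in the covariates, with $s>d(1/p-1/2)$. The adaptation comes from a scale function that the likelihood does not identify: fixing this scale destroys every polynomial rate over Hölder balls. Priors that add terms in order of degree, with an exponential penalty, are polynomially slower on a range of the Besov classes. A truncated ratio of two Gaussian series extends the local adaptation to the response.

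**JEL Classification:** C11, C13, C14

**Keywords:** Bayesian nonparametrics, orthogonal polynomials, Gaussian priors, spatial adaptation

## 1 Introduction

The distribution of an economic outcome may change slowly over most of the covariate space and quickly in a small part of it, for example near an eligibility threshold. An estimator of the conditional distribution should then choose its resolution from the data, and choose it differently in different places.

Norets and Petterson (2024) propose the Bayesian model

$$f_W(y|x)=\frac{W(y,x)^2}{\int W(t,x)^2dt},\qquad W=\sum_j a_jP_j,$$

where the $P_j$ are orthogonal polynomials. It is related to the specification of Gallant and Tauchen (1989), and its denominator is available in closed form. To accommodate unknown smoothness, they place a prior on the number of terms and design moves between dimensions.

Norets and Petterson (2026) obtain the exact adaptive minimax rate over homogeneous smoothness classes with a hierarchical prior. They observe that $W(y,x)$ and $r(x)W(y,x)$ give the same conditional density, and they remove this freedom by a normalization. The adaptive rates for conditional densities in Shen and Ghosal (2016) and Norets and Pati (2017) also rely on hierarchical priors and spatially homogeneous smoothness.

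There are good reasons to expect a hierarchy to be necessary. In the usual models a fixed Gaussian prior is optimal only when its regularity matches that of the truth (van der Vaart and van Zanten 2008; Castillo 2008). Adaptation is restored by learning a bandwidth or a scale (van der Vaart and van Zanten 2009; Szabó, van der Vaart, and van Zanten 2013; Yang and Dunson 2016). Spatial inhomogeneity is harder. In the white noise model, no sequence of Gaussian priors attains the minimax rate over Besov balls with $p<2$ (Agapiou and Wang 2024).

Known remedies include tree and spike-and-slab priors (Ročková and Rousseau 2024). Closest to this paper, Agapiou and Castillo (2024) avoid hyperparameters by combining heavy-tailed coefficients with the scales $\exp(-\log^2m)$, which we borrow. Their rates for density estimation and classification concern tempered posteriors. Agapiou, Castillo, and Egels (2026) describe how the rates improve as the tails become heavier.

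We show that the squared series model needs neither a hierarchy nor heavy-tailed coefficients, provided that $r(x)$ is left free. This unidentified function acts as a local bandwidth. Under a single Gaussian prior, the ordinary posterior adapts to smoothness, to the intrinsic dimension of the covariates, and to spatial inhomogeneity in the covariates. We know of no earlier result of this kind for a fixed Gaussian prior.

We also show that the prior on the degree is polynomially slower over a range of Besov classes, and that our prior loses all polynomial rates once the scale is fixed. Our upper bounds assume a bounded true density, which may vanish. They contain logarithmic factors, so over homogeneous classes they do not improve on the exact rates of Norets and Petterson (2026).

Section 2 contains the oracle inequality and the rates. Section 3 gives the two lower bounds, Section 4 treats the ratio of two series, and Section 5 concludes. Results on polynomial approximation are proved in the Appendix.

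## 2 Theoretical Results

### 2.1 Notation

The response space $\mathcal Y$ is either $[-1,1]^{d_y}$ with Lebesgue measure and $d_y\ge1$, or a finite set with counting measure, in which case $d_y=0$. The covariates are rescaled to lie in $\mathcal X=[-1/2,1/2]^{d_x}$, inside the cube $I=[-1,1]^{d_x}$ on which the polynomials are orthogonal. We put $d=d_x+d_y$ and $\lambda=\log n$.

Let $\mathcal H=L_2(\mathcal Y)$, with norm $\|\cdot\|$. We view a function $w(y,x)$ as a map $x\mapsto w(x)\in\mathcal H$ and write

$$\|w\|_Q=\sup_{x\in Q}\|w(x)\|,\qquad \|w\|_{L_p(Q)}^p=\int_Q\|w(x)\|^pdx .$$

Unless stated otherwise, the degree of a polynomial is its largest degree in a single coordinate. Let $\mathcal H_m$ be the polynomials in $y$ of degree at most $m$, with $\mathcal H_m=\mathcal H$ for finite $\mathcal Y$. Let $S_m$ be the orthogonal projection onto $\mathcal H_m$.

Cubes are parallel to the axes. The side of $Q$ is $h_Q$, and $2Q$ is the concentric cube with twice the side. Dyadic cubes are those of the grids obtained by repeatedly bisecting $\mathcal X$, with boundaries assigned so that each level is a partition.

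For a covariate distribution $G$, define

$$d_h^2(f_1,f_2)=\iint(\sqrt{f_1}-\sqrt{f_2})^2dy\,dG,\qquad KL(f_0,f)=\iint f_0\log(f_0/f)\,dy\,dG .$$

We also write $KL$ for the divergence between probability measures. We use two elementary inequalities:

$$\Big\|\frac v{\|v\|}-\frac u{\|u\|}\Big\|\le\frac{2\|v-u\|}{\|u\|},\tag{1}$$

$$KL(f_0,f)\lesssim\iint(\sqrt{f_0}-\sqrt f)^2\{1+\log_+(f_0/f)\}\,dy\,dG.\tag{2}$$

The second follows from $t\log t-t+1\lesssim(\sqrt t-1)^2(1+\log_+t)$. By convention, $0/\|0\|$ is the positive constant function of norm one.

Constants, including those in $\lesssim$, depend only on the dimensions, $\mathcal Y$, the prior, and the fixed indices and bounds introduced below. In proofs, $n$ is large in terms of these quantities.

### 2.2 Assumptions on DGP

The data $(Y^n,X^n)$ are a random sample with $X_i\sim G$ and conditional density $f_0\le B$. If $\mathcal Y$ is a cube, $G$ is any distribution on $\mathcal X$. If $\mathcal Y$ is finite, $G$ has a Lebesgue density bounded by $B$. The oracle inequality needs nothing more.

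For explicit rates, we assume that $u_0=\sqrt{f_0}$ agrees, for $G$-almost every $x$, with a function $u$ on $\mathcal Y\times I$ from one of three classes.

**Hölder class $\mathcal C^\beta$, $\beta>0$.** The derivatives of $u$ up to order $\lceil\beta\rceil-1$ are bounded, and the highest ones are Hölder with exponent $\beta-\lceil\beta\rceil+1$. The corresponding norm is at most $B$. For finite $\mathcal Y$, only derivatives in $x$ are involved.

**Besov class $\mathcal B_p^s$, $1\le p\le2$, $s>d(1/p-1/2)$.** Let $\Delta_v^\ell$ be the difference in $x$ with step $v$ and order $\ell=\lfloor s\rfloor+1$. For all $v$ and all $m\ge1$,

$$\|u\|_{L_p(I)}\le B,\qquad\|\Delta^\ell_vu\|_{L_p(I\cap(I-\ell v))}\le B|v|^s,\qquad\|u-S_mu\|_{L_p(I)}\le Bm^{-s}.$$

When $p<2$, the density can be much rougher, in both arguments, on a small set of covariate values.

**Piecewise class $\mathcal P^{\beta,\gamma}$, $\beta>0$, $\gamma\ge1$.** For a fixed $J$ there are functions $\psi_1,\dots,\psi_J$ on $I$, with $C^\gamma$ norms at most $1/2$, such that $\mathrm{vol}\{|\psi_i|\le t\}\le Bt$ for all $t>0$. For each $\omega\in\{-1,1\}^J$, the function $u$ equals some $u_\omega\in\mathcal C^\beta$ on $\{x:\omega_i\psi_i(x)>0\text{ for all }i\}$.

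### 2.3 Assumptions on the prior

Let $P_j$ be the orthonormal tensor Legendre polynomials on $\mathcal Y\times I$, and let $|j|$ be the degree of $P_j$. For finite $\mathcal Y$, we use any orthonormal basis of $\mathcal H$ and count only the degree in $x$. The prior $\Pi$ is the law of

$$W=\sum_ja_jP_j,\qquad a_j\overset{ind}\sim N\big(0,\sigma(|j|)^2\big),\qquad\sigma(t)=\exp\{-\alpha(\log_+t)^\kappa\},\tag{3}$$

and the conditional density is $f_W=W^2/\|W(x)\|^2$.

The main case is $\kappa\ge2$, with any $\alpha>0$. We also allow $\kappa=1$ with $\alpha>30d$, which is the usual prior with polynomially decreasing variances. We put $\theta=\max\{\kappa,2\}$.

The Cameron–Martin norm of $w=\sum w_jP_j$ is given by $\|w\|_\Pi^2=\sum w_j^2/\sigma(|j|)^2$. By orthonormality,

$$\|w\|_\Pi\le2^{d_x/2}\|w\|_I/\sigma(t)\quad\text{if }w\text{ has degree at most }t.\tag{4}$$

### 2.4 Results

The posterior will compete with the following approximations.

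**Definition.** Fix $A\ge10$ and let $\Gamma=\exp(A\lambda^{\theta-1})$. A *fit of order $A$* consists of:

- a finite family $\mathcal Q$ of cubes, with centers in $\mathcal X$ and sides in $[n^{-A},n^{-1/A}]$, whose union has $G$-measure one;
- for each $Q\in\mathcal Q$, polynomials $g_Q$ and $q_Q$ in $x$ of degree at most $A\lambda^{\theta-2}$, with coefficients in $\mathcal H_{1/h_Q}$ and $\mathbb R$ respectively, such that $\|g_Q\|_{2Q}\le\Gamma$ and $1\le q_Q\le\Gamma$ on $2Q$.

Its cost $N$, and its error $b$ for a target $u$, are given by

$$N=\sum_{Q\in\mathcal Q}h_Q^{-d_y},\qquad b^2=\int\max_{Q:\,x\in2Q}\Big\|u(x)-\frac{g_Q(x)}{q_Q(x)}\Big\|^2dG(x).$$

Up to logarithms, $N$ is the number of coefficients in the fit. The choice $q_Q=1$ gives local polynomials with a variable bandwidth.

**Theorem 1.** *Under the assumptions of Sections 2.2 and 2.3, fix $A\ge10$. Uniformly over data generating processes and over fits of order $A$, with cost $N$ and error $b$ for $\sqrt{f_0}$,*

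$$E_0\,\Pi\Big(d_h(f_W,f_0)>L_n\sqrt{b^2+N/n}\ \Big|\ Y^n,X^n\Big)\lesssim\frac1{\log n}.$$

*Here $L_n=C(\log n)^{\kappa(d+1)+1}$ if $\kappa\ge2$, and $L_n=n^{30d^2A/\alpha}(\log n)^{2d+3}$ if $\kappa=1$.*

The intuition is as follows. A typical draw of $W$ is very smooth. But in a region where $W$ happens to be as small as $\sigma(m)$, the terms of degree $m$ determine its shape, and the normalization magnifies them to unit size. On a cube of side $1/m$, such smallness restricts only about $m^{d_y}$ linear combinations of the coefficients. The prior therefore pays for high resolution only where it is used.

There is no conflict with the lower bounds cited in the Introduction. They concern closeness of a Gaussian process to a given function. Here it suffices that $W$ is close, in relative terms, to $r\sqrt{f_0}$ for some positive function $r$.

**Theorem 2.** *Under the assumptions of Sections 2.2 and 2.3, let $\kappa\ge2$. The posterior contracts in $d_h$ at the rate $(\log n)^{\kappa(d+1)+1}\epsilon_n^*$, uniformly in each of the following cases.*

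*(i) Suppose $u_0\in\mathcal C^\beta$, and that at each level at most $Bh^{-d_0}$ dyadic cubes of side $h$ have positive $G$-measure, where $d_0\ge 0$ and $d_0+d_y>0$. Then*
$$\epsilon_n^*=n^{-\beta/(2\beta+d_0+d_y)}.$$

*(ii) Suppose $u_0\in\mathcal B_p^s$ and $G$ has a density bounded by $B$. Then*
$$\epsilon_n^*=n^{-s/(2s+d)}.$$

*(iii) Suppose $u_0\in\mathcal P^{\beta,\gamma}$, $G$ has a density bounded by $B$, and $\kappa\ge4$. Then*
$$\epsilon_n^*=n^{-\beta/(2\beta+d)}+n^{-\gamma/(2\gamma+2d-2)}.$$

*For $\kappa=1$, cases (i) and (ii) hold with the rate $n^{C/\alpha}\epsilon^*_n$, where $C$ does not depend on $\alpha$.*

The single prior with $\sigma(t)=\exp(-\log_+^4t)$ thus covers all three cases. The exponent in (i) is the classical minimax exponent when $G$ is uniform on a $d_0$-dimensional cube (see, for example, Yang and Barron 1999). The exponent in (ii) is also minimax, since $\mathcal B_p^s$ contains a Hölder ball of order $s$.

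In (iii), the discontinuities leave the Hölder rate unchanged when $\gamma\ge2\beta(d-1)/d$. For finite $\mathcal Y$, the second term is the classical rate for an unknown edge (Korostelev and Tsybakov 1993). We do not claim that it is optimal for a continuous response.

The proof uses prior mass and entropy, as in Ghosal, Ghosh, and van der Vaart (2000). Both must be established for the direction $W(x)/\|W(x)\|$, which is not continuous in $W$. We first fix the scales:

$$\Omega=\alpha(\lambda/A)^{\kappa-1},\quad K=\Gamma^{10d/\Omega},\quad\eta=e^{-\alpha(2A\lambda)^\theta},\quad R=\lceil2\log(1/\eta)\rceil,\quad\Lambda=K^{3d}\lambda^{\theta(d+1)}.$$

The number $K$ is a constant if $\kappa\ge2$, and equals $n^{10dA/\alpha}$ if $\kappa=1$. We prove Theorem 1 with $L_n=\lambda\Lambda$. Note that $\Gamma\ge n^A$, that $\Gamma^C\eta\to0$ for every constant $C$, and that

$$\sigma(vt)\le v^{-\Omega}\sigma(t)\qquad(v\ge1,\ t\ge n^{1/A}).\tag{5}$$

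Let $c_0\ge1$ be the constant of Lemma 1 below. For $h\in[n^{-A},n^{-1/A}]$, put

$$t_h=2c_0R/h,\qquad\tau_h=\sigma(Kt_h),\qquad\delta_h=\sigma(K^2t_h).$$

We write $\tau_Q,\delta_Q$ when $h=h_Q$. Since $K^3t_h\le n^{2A}$, the definitions and (5) give

$$\tau_h\le\Gamma^{-10d}\sigma(t_h),\qquad\eta\le\delta_h\le\Gamma^{-10d}\tau_h.\tag{6}$$

Finally, let $\mathcal E$ be the set of series with $|a_j|\le n(1+|j|)\sigma(|j|)$ for all $j$. A union bound gives $\Pi(\mathcal E^c)\lesssim e^{-n^2/2}$.

The next two lemmas are proved in the Appendix. In both, $Q$ has its center in $\mathcal X$ and side $h\in[n^{-A},n^{-1/A}]$.

**Lemma 1.** *There is a polynomial $\phi_Q$ of degree at most $c_0R/h$, where $c_0$ depends only on $d_x$, such that $0\le\phi_Q\le1$ on $I$, $\phi_Q\ge1/2$ on $Q$, and $\phi_Q\le\eta^2$ on $I\setminus2Q$.*

**Lemma 2.** *The set $\mathcal E$ can be divided into at most $\exp(C\Lambda h^{-d_y})$ sets of $\|\cdot\|_Q$-diameter at most $\delta_h$.*

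We begin with the prior mass.

**Proposition 1.** *Consider a fit of order $A$ with cost $N\le n$. There are a probability measure $\rho$ on series with $KL(\rho,\Pi)\lesssim\Lambda N$, and a positive function $r$, such that $\rho$-almost surely*

$$\|W(x)/r(x)-\bar u(x)\|\le n^{-2}\quad\text{for all }x\in\textstyle\bigcup_{Q\in\mathcal Q}Q.\tag{7}$$

*Here $\bar u(x)$ is a convex combination of the values $g_Q(x)/q_Q(x)$ with $x\in2Q$. If the fit has error $b$ for $\sqrt{f_0}$, then also*

$$\int KL(f_0,f_W)\,d\rho(W)\lesssim\lambda^\theta(b^2+1/n).\tag{8}$$

*Proof. Step 1: the center.* Define

$$w=\sum_{Q\in\mathcal Q}\tau_Q\phi_Qg_Q,\qquad r(x)=\sum_{Q:\,x\in2Q}\tau_Q\phi_Q(x)q_Q(x),\qquad\bar u(x)=\frac1{r(x)}\sum_{Q:\,x\in2Q}\tau_Q\phi_Q(x)g_Q(x).$$

Then $\bar u$ is a convex combination of the stated kind, and $r\ge\tau_Q/2$ on each $Q$.

A univariate polynomial of degree $D$ that is bounded by one on $[-1,1]$ is bounded by $(2|t|)^D$ for $|t|\ge1$. Applying this bound of Chebyshev in each coordinate gives

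$$\|g_Q\|_I\le\Gamma(3/h_Q)^{d_xA\lambda^{\theta-2}}\le\Gamma^C.$$

By Lemma 1, $\|\phi_Q(x)g_Q(x)\|\le\eta/n$ outside $2Q$. There are at most $n$ cubes, so $\|w(x)-r(x)\bar u(x)\|\le\eta$ on their union.

Moreover, $\|\phi_Qg_Q\|_I\le\Gamma$, and $\phi_Qg_Q$ has degree at most $t_{h_Q}$. By (4) and (6), both $\|w\|_\Pi$ and $\|w\|_I$ are $O(n\Gamma^{1-10d})$, hence at most one.

*Step 2: the small ball.* The set

$$\mathcal D=\{V:\|V\|_Q\le\delta_Q\text{ for all }Q\in\mathcal Q\}$$

is closed, convex and symmetric. Intersecting the partitions of Lemma 2 shows that $e^{C\Lambda N}$ translates of $\mathcal D$ cover $\mathcal E$. By the inequality of Anderson (1955), no translate has more $\Pi$-mass than $\mathcal D$. Therefore $\Pi(\mathcal D)\ge e^{-C\Lambda N}/2$. This passage from entropy to small balls is in the spirit of Kuelbs and Li (1993).

*Step 3: the measure.* Let $V$ have law $\Pi(\cdot\,|\mathcal D)$. Let $c$ be an independent constant function, with value uniform on $[0,\eta/\|1\|]$. Take for $\rho$ the law of $w+c+V$.

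For fixed $c$, the Cameron–Martin formula and the symmetry of $V$ show that the divergence of this law from $\Pi$ equals

$$\log\frac1{\Pi(\mathcal D)}+\frac12\|w+c\|_\Pi^2 .$$

Convexity of the divergence gives $KL(\rho,\Pi)\lesssim\Lambda N$. For $x\in Q$, the left side of (7) is at most $(2\eta+\delta_Q)/r(x)\le6\delta_Q/\tau_Q\le n^{-2}$.

*Step 4: the divergence from $f_0$.* Taking absolute values does not increase the distance to $\sqrt{f_0}$. Hence (1) and (7) give $d_h^2(f_W,f_0)\lesssim b^2+n^{-4}$, $\rho$-almost surely.

On the union of the cubes, $\|W(x)\|\le3$. Because of the term $c$, the variable $W(y,x)$ has a density under $\rho$ bounded by $C/\eta$. Since $f_0\le B$, at each such $(y,x)$ we have

$$\rho\{\log(f_0/f_W)>t\}\lesssim e^{-t/2}/\eta,\qquad\text{and so}\qquad\int\{\log(f_0/f_W)-2R\}_+\,d\rho\lesssim\eta .$$

In (2), bound $\log_+(f_0/f_W)$ by $2R$ plus this excess. Where the excess is positive, $(\sqrt{f_0}-\sqrt{f_W})^2\le f_0$. The integral in (8) is therefore $\lesssim R(b^2+n^{-4})+\eta$, and $R\lesssim\lambda^\theta$. □

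It remains to show that the prior does not produce high resolution too easily. The direction of $W$ can be complicated only where $W$ is small. We show that this is unlikely to happen on many cubes at once.

**Proposition 2.** *Let $G$ be as in Section 2.2. Suppose that a fit of order $A$ with cost $N$ exists, and let $\lambda N\le T\le n$. There is a set $\mathcal F_n$ with $\Pi(\mathcal F_n^c)\le e^{-2T}$ that can be divided into at most $e^{C\Lambda T}$ classes, such that any $W,\tilde W$ in the same class satisfy*

$$\int\Big\|\frac{W(x)}{\|W(x)\|}-\frac{\tilde W(x)}{\|\tilde W(x)\|}\Big\|^2dG(x)\lesssim n^{-8}.\tag{9}$$

*Proof.* Consider the $O(\lambda)$ dyadic levels $h\in[n^{-A},n^{-1/A}]$. Let $k_h=\dim\mathcal H_{1/h}$, so that $h^{-d_y}\le k_h\lesssim h^{-d_y}$. Call a dyadic cube $Q\subset\mathcal X$ of side $h$ *unresolved* if

$$G\{x\in Q:\|W(x)\|\le n^4\delta_h\}>n^{-8}G(Q).$$

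*Step 1: independent local components.* Fix $h$. Divide its cubes into $2^{d_x}$ groups by the parities of their grid coordinates, and fix one group. Distinct cubes $Q,Q'$ of the group satisfy $Q\cap2Q'=\emptyset$.

Let $e_1,\dots,e_{k_h}$ be an orthonormal basis of $\mathcal H_{1/h}$, and put $\zeta_{Q,i}=\tau_h\phi_Qe_i$. By (4) and (6),

$$\sum_{Q,i}\|\zeta_{Q,i}\|_\Pi^2\lesssim h^{-d}\Gamma^{-20d}\to0 .$$

Let $\Sigma$ be the prior covariance of the coefficients of degree at most $t_h$, and identify each $\zeta_{Q,i}$ with its coefficient vector. The positive semidefinite matrix $\Sigma^{-1/2}\big(\sum\zeta_{Q,i}\zeta_{Q,i}^\top\big)\Sigma^{-1/2}$ has trace at most one. Hence $\Sigma-\sum\zeta_{Q,i}\zeta_{Q,i}^\top$ is a covariance matrix, and the prior can be realized as

$$W=W'+\tau_h\sum_Q\phi_Q\xi_Q,$$

where the $\xi_Q$ are standard Gaussian vectors in $\mathcal H_{1/h}$, independent of each other and of $W'$.

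*Step 2: counting unresolved cubes.* Outside an event of probability at most $e^{-n^2/4}$, all coordinates of all the $\xi_Q$ are bounded by $n$. The cubes $Q'\ne Q$ then contribute at most $\eta^2\Gamma^C\le\delta_h$ on $Q$. In that case, $Q$ can be unresolved only if the event

$$U_Q=\Big\{G\{x\in Q:\|W'(x)+\tau_h\phi_Q(x)\xi_Q\|\le2n^4\delta_h\}>n^{-8}G(Q)\Big\}$$

occurs. Given $W'$, these events are independent.

For fixed $x\in Q$, the inner inequality confines each coordinate of $\xi_Q$ to an interval of length at most $8n^4\delta_h/\tau_h$. Its conditional probability is therefore at most $(4n^4\Gamma^{-10d})^{k_h}$. There are at most $\Gamma^d$ cubes, so Fubini's theorem and Markov's inequality give

$$\sum_QP(U_Q|W')\le\Gamma^dn^8(4n^4\Gamma^{-10d})^{k_h}\le n^{-3k_h}.$$

By conditional independence, at least $m$ of the events occur with probability at most $n^{-3k_hm}$. For $m=\lceil T/(\lambda k_h)\rceil$, this is at most $e^{-3T}$.

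Let $\mathcal F_n$ be the set of $W\in\mathcal E$ for which, at every level,

$$k_h\cdot\#\{\text{unresolved cubes of side }h\}\le2^{d_x}T/\lambda.\tag{10}$$

Summing over levels and groups gives $\Pi(\mathcal F_n^c)\le C\lambda(e^{-3T}+e^{-n^2/4})\le e^{-2T}$.

*Step 3: the classes.* For $W\in\mathcal F_n$, start from the cubes of the coarsest level that have positive $G$-measure. Repeatedly bisect the unresolved cubes, stopping at the finest level. Call the resulting cubes leaves.

Each cube of the fit meets $O(1)$ starting cubes, and its side is less than twice theirs. The sum of $h_Q^{-d_y}$ over the starting cubes is thus $O(N)$. By (10), the same sum over the leaves is $O(T)$. In particular there are $O(T)$ leaves, and at most $e^{C\lambda T}$ families of leaves can occur.

Put two series in one class if they have the same leaves and belong, for each leaf, to the same set of Lemma 2. This gives at most $e^{C\Lambda T}$ classes.

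Let $W$ and $\tilde W$ share a class. On a leaf $Q$ that is resolved for $W$, inequality (1) bounds the integrand in (9) by $4n^{-8}$, outside a set of measure at most $n^{-8}G(Q)$.

Unresolved leaves lie at the finest level, where $h<2n^{-10}$. If $d_y\ge1$, there are none, by (10). If $d_y=0$, there are $O(n)$ of them, and the bounded density of $G$ gives them total measure $O(n^{-9})$. The integrand never exceeds four, so (9) follows. □

*Proof of Theorem 1.* Let $T=\lambda\Lambda(N+nb^2)$ and $\epsilon_n^2=\lambda\Lambda T/n$. This is the squared radius in the theorem. If $T>n$, it exceeds two and there is nothing to prove. So assume $T\le n$.

Let $Z_n=\int\prod_i(f_W/f_0)(Y_i|X_i)\,d\Pi$. Jensen's inequality and Proposition 1 give

$$E_0(-\log Z_n)\le KL(\rho,\Pi)+n\int KL(f_0,f_W)\,d\rho\lesssim T/\lambda .$$

Also $E_0(\log Z_n)_+\le E_0Z_n\le1$. Applying Markov's inequality to the negative part of $\log Z_n$, we obtain $P_0(Z_n\le e^{-T})\lesssim1/\lambda$.

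The distance $d_h$ is the Hellinger distance between the joint laws of $(Y,X)$. For any $f_1$, there is a test of $f_0$ against $\{f:d_h(f,f_1)<d_h(f_0,f_1)/2\}$ with both errors at most $\exp\{-nd_h^2(f_0,f_1)/8\}$ (Ghosal and van der Vaart 2017, Appendix D).

Each class of Proposition 2 has $d_h$-diameter $o(\epsilon_n)$. From each class that meets $\{d_h(f_W,f_0)>\epsilon_n\}$, choose one $f_1$ in the intersection, and take the maximum of the corresponding tests. The expected posterior probability in the theorem is then at most

$$e^{C\Lambda T-n\epsilon_n^2/8}+P_0(Z_n\le e^{-T})+e^T\big(e^{-2T}+e^{-n\epsilon_n^2/8}\big)\lesssim1/\lambda.\qquad\square$$

Theorem 2 follows from Theorem 1 and the next proposition, which is proved in the Appendix.

**Proposition 3.** *In each case of Theorem 2, for every function $u$ of the class and all large $n$, there is a fit with $b^2+N/n\lesssim(\epsilon_n^*)^2$. Its order $A$ depends only on the dimensions and the indices of the class. Cases (i) and (ii) also allow $\kappa=1$. The function $u$ need not be the square root of a density.*

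## 3 Comparison with Other Priors

The first part of the next theorem shows that choosing a global degree cannot replace the local scale. The second shows that the variances in (3) do not adapt by themselves.

**Theorem 3.** *Let $d_y=1$, let $G$ be uniform on $\mathcal X$, and let $B$ be sufficiently large.*

*(a) Let $\Pi_n$ be priors on polynomials such that, for some $c_1>0$ and all $m$ and $n$,*

$$\Pi_n(f_W\equiv1/2)\ge c_1,\qquad\Pi_n(W\text{ has degree at least }m\text{ in }y)\le c_1^{-1}e^{-c_1m^d}.$$

*Let $1\le p<2$, $s>d_x/p+1/2$ and $s'=s-d_x(1/p-1/2)$. There are $c>0$ and conditional densities $1/4\le f_{0,n}\le1$, with $\sqrt{f_{0,n}}\in\mathcal B^s_p$, such that*

$$E_{f_{0,n}}\Pi_n\big(d_h(f_W,f_{0,n})\le cn^{-s'/(2s'+d)}\,\big|\,Y^n,X^n\big)\to0 .$$

*(b) Let $W$ have the prior (3) with $\kappa\ge2$. Take $f(\cdot|x)$ proportional either to $(1+W-S_0W)^2$ or to $e^W$. For every $\beta>0$ and $c>0$, there are conditional densities with $\sqrt{f_{0,n}}\in\mathcal C^\beta$ such that*

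$$E_{f_{0,n}}\Pi\big(d_h(f,f_{0,n})\le n^{-c}\,\big|\,Y^n,X^n\big)\to0 .$$

Since $s'<s$, the rate in (a) is polynomially slower than that of Theorem 2(ii). The conditions in (a) hold for a geometric prior on the number of terms, when terms enter in order of degree. With that ordering they cover the geometric prior of Norets and Petterson (2024) and the main prior of Norets and Petterson (2026). They do not cover priors that select arbitrary subsets of terms. The first link in (b) is the identifying normalization of the 2026 paper.

*Proof. (a)* Let $\chi\ge0$ be a nonzero smooth function supported in $\mathcal X$. For a large odd integer $k$, put

$$\vartheta(x)=k^{d_x/p-s}\chi(kx),\qquad u=P_0(y)\cos\vartheta(x)+P_k(y)\sin\vartheta(x),\qquad f_{0,n}=u^2 .$$

We have $|P_k|\le\sqrt{k+1}$ and $\sqrt k\sup\vartheta\to0$. Hence $u\to2^{-1/2}$ uniformly, and $\|u(x)\|=1$. Rescaling $x$ gives

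$$\|\Delta_v^\ell u\|_{L_p}\lesssim k^{-s}\min\{1,k|v|\}^\ell,\qquad\|u-S_mu\|_{L_p}\lesssim k^{-s}1\{m<k\},\qquad\int\vartheta^2dG\asymp k^{-2s'}.$$

In particular $u\in\mathcal B_p^s$.

The variable $\log(2f_{0,n})$ has mean and variance $O(k^{-2s'})$. If $nk^{-2s'}\to\infty$, the prior mass at the uniform density therefore gives $Z_n\ge c_1\exp(-C_1nk^{-2s'})$ with probability tending to one. Choose $k\asymp n^{1/(2s'+d)}$ with $c_1(k/2)^d\ge2C_1nk^{-2s'}$. The posterior probability of a degree in $y$ of at least $k/2$ then tends to zero.

For smaller degrees, $f_W(\cdot|x)$ is a polynomial of degree less than $k$, so $\int f_WP_k\,dy=0$. Since $k$ is odd, $\int u^2P_k\,dy=\sqrt2\sin\vartheta\cos\vartheta\ge\vartheta$. Writing $D=\sqrt{f_W}-u$, we obtain

$$\vartheta(x)\le\Big|\int(2uD+D^2)P_k\,dy\Big|\le2\|D(x)\|+\sqrt{k+1}\,\|D(x)\|^2 .$$

As $\sqrt k\sup\vartheta\to0$, this forces $\|D(x)\|\ge\vartheta(x)/4$. Hence $d_h(f_W,f_{0,n})\gtrsim k^{-s'}$.

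*(b)* We may assume $c<1$. For either link, $f$ is bounded below by a positive constant on an event of positive prior probability. Thus $Z_n\ge e^{-Cn}$, and the expected posterior mass of $\mathcal E^c$ tends to zero uniformly over the class.

On $\mathcal E$, truncation at degree $n^\varepsilon$ changes $W$ by $o(1/n)$ uniformly, for every fixed $\varepsilon>0$. The retained coefficients are $O(n)$. For either link, a uniform change of $O(1/n)$ in $W$ changes $f$ by $O(1/n)$ in $d_h$. The image of $\mathcal E$ can therefore be covered by $\exp(n^{o(1)})$ balls of radius $1/n$.

The standard packing by bumps with mean zero in $y$ gives $\exp(c'n^{cd/\beta})$ conditional densities with square roots in $\mathcal C^\beta$ that are $3n^{-c}$ apart. At least one of them is farther than $n^{-c}$ from the image of $\mathcal E$. □

## 4 Ratio of Two Series

The scale that cancels in $f_W$ depends only on $x$, so the resolution in Section 2 varies only with the covariates. In a ratio of two series, the scale can depend on every argument.

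Let $V_1,V_2$ be independent real Legendre series in $z\in[-1,1]^d$, with variances as in (3). We consider two models.

- **Conditional density.** Let $\mathcal Y$ be a cube and $z=(y/2,x)$. Let $v$ be $|V_1/V_2|$ truncated to $[1/n,n]$, and put $f=v^2/\int v^2dy$. The target is $u_0=\sqrt{f_0}$, with $f_0\le B$.
- **Regression.** Let $Y=u_0(X)+\varepsilon$, with $|u_0|\le B$ and independent standard normal noise. Put $z=x$ and $d=d_x$. The regression function is modeled by $v$, equal to $V_1/V_2$ truncated to $[-n,n]$.

The truncations depend on $n$, and the first model gives up the closed-form denominator. The classes of Section 2.2 are now read for real functions of $z$, that is, with $z$ in place of $x$ and $\mathcal H=\mathbb R$.

**Theorem 4.** *In either model, let $G$ have a density bounded by $B$. The posterior contracts in $d_h$, uniformly over the class, at the rate*

$$(\log n)^{\kappa(d+1)+1}\,n^{-s/(2s+d)}$$

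*if $u_0\in\mathcal B_p^s$ and $\kappa\ge2$, and at the rate*

$$(\log n)^{\kappa(d+1)+1}\big(n^{-\beta/(2\beta+d)}+n^{-\gamma/(2\gamma+2d-2)}\big)$$

*if $u_0\in\mathcal P^{\beta,\gamma}$ and $\kappa\ge4$.*

The piecewise class now includes densities that jump from zero at a support boundary that moves with the covariates, as in auction and frontier models. In regression, $d_h^2\asymp\int\min\{1,(v-u_0)^2\}\,dG$. The second rate is, up to logarithms, the one that Imaizumi and Fukumizu (2019) obtain for piecewise smooth regression with deep networks.

*Proof.* The pair $V=(V_1,V_2)$ is the series of Section 2 for a two-point response and covariate $z$. Give $z$ the distribution induced by $G$ and, in the first model, an independent uniform $y$. This distribution has a bounded density.

Proposition 3 provides a real fit $(g_Q,q_Q)$ to $u_0$. The numerators $(g_Q,q_Q)\in\mathbb R^2$ and the denominators $q_Q$ form a fit of order $A+1$ to $(u_0,1)$, with the same cost and error.

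Apply Proposition 1 to this fit. The second coordinate of $\bar u$ equals one, so (7) gives

$$|v-u_0|\le2|\bar u_1-u_0|+C/n\qquad\rho\text{-almost surely}.$$

In regression, the divergence is half the squared $L_2(G)$ distance, so (8) holds. In the first model $f_0/f\lesssim n^4$, and (8) follows from (1) and (2).

In both models, $v$ is a function of the direction of $V$ with Lipschitz constant $O(n^2)$. In the first model we also have $\|v(x)\|\ge1/n$. By (9), and (1) for the first model, each class of Proposition 2 has $d_h$-diameter $O(1/n)$. The proof of Theorem 1 now applies unchanged. □

## 5 Conclusions

In the squared polynomial model, the unidentified scale $r(x)$ does the work of a spatially varying hyperparameter. With this scale left free, one Gaussian prior attains minimax rates, up to logarithms, over the Hölder and Besov classes considered here. With the scale fixed, the same variances give no polynomial rate over Hölder balls.

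The results concern integrated loss and an isotropic prior. The constants and the powers of the logarithm have not been optimized. The model needs no moves between dimensions, but the mechanism relies on very small values of the series, and we make no claim about the mixing of Hamiltonian Monte Carlo or about finite-sample performance. Designing a sampler that moves efficiently along $W\mapsto rW$ is a natural next step.

## References

Agapiou, S. and I. Castillo (2024). "Heavy-tailed Bayesian nonparametric adaptation". In: *Annals of Statistics* 52.

Agapiou, S., I. Castillo, and P. Egels (2026). *Leveraging tails for adaptation*. arXiv: 2606.20480.

Agapiou, S. and S. Wang (2024). "Laplace priors and spatial inhomogeneity in Bayesian inverse problems". In: *Bernoulli* 30.

Anderson, T. W. (1955). "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities". In: *Proceedings of the American Mathematical Society* 6.

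Birman, M. S. and M. Z. Solomyak (1967). "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$". In: *Mathematics of the USSR-Sbornik* 2.

Castillo, I. (2008). "Lower bounds for posterior rates with Gaussian process priors". In: *Electronic Journal of Statistics* 2.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

DeVore, R. A. and V. A. Popov (1988). "Interpolation of Besov spaces". In: *Transactions of the American Mathematical Society* 305.

Gallant, A. R. and G. Tauchen (1989). "Seminonparametric estimation of conditionally constrained heterogeneous processes: asset pricing applications". In: *Econometrica* 57.

Ghosal, S., J. K. Ghosh, and A. W. van der Vaart (2000). "Convergence rates of posterior distributions". In: *Annals of Statistics* 28.

Ghosal, S. and A. W. van der Vaart (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

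Imaizumi, M. and K. Fukumizu (2019). "Deep neural networks learn non-smooth functions effectively". In: *Proceedings of AISTATS*.

Korostelev, A. P. and A. B. Tsybakov (1993). *Minimax Theory of Image Reconstruction*. Springer.

Kuelbs, J. and W. V. Li (1993). "Metric entropy and the small ball problem for Gaussian measures". In: *Journal of Functional Analysis* 116.

Newman, D. J. (1964). "Rational approximation to $|x|$". In: *Michigan Mathematical Journal* 11.

Norets, A. and D. Pati (2017). "Adaptive Bayesian estimation of conditional densities". In: *Econometric Theory* 33.

Norets, A. and M. S. Petterson (2024). *Bayesian Nonparametric Models for Conditional Densities Based on Orthogonal Polynomials*. CSEF Working Paper 744.

Norets, A. and M. S. Petterson (2026). *Adaptive Bayesian Estimation of Conditional Densities Based on Orthogonal Polynomials*. arXiv: 2610.39177.

Ročková, V. and J. Rousseau (2024). "Ideal Bayesian spatial adaptation". In: *Journal of the American Statistical Association* 119.

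Shen, W. and S. Ghosal (2016). "Adaptive Bayesian density regression for high-dimensional data". In: *Bernoulli* 22.

Szabó, B., A. W. van der Vaart, and J. H. van Zanten (2013). "Empirical Bayes scaling of Gaussian priors in the white noise model". In: *Electronic Journal of Statistics* 7.

van der Vaart, A. W. and J. H. van Zanten (2008). "Rates of contraction of posterior distributions based on Gaussian process priors". In: *Annals of Statistics* 36.

van der Vaart, A. W. and J. H. van Zanten (2009). "Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth". In: *Annals of Statistics* 37.

Yang, Yuhong and A. Barron (1999). "Information-theoretic determination of minimax rates of convergence". In: *Annals of Statistics* 27.

Yang, Yun and D. B. Dunson (2016). "Bayesian manifold regression". In: *Annals of Statistics* 44.

## Appendix

### Results on polynomials

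We use the classical inequalities of Chebyshev, Bernstein and Jackson (DeVore and Lorentz 1993), coordinate by coordinate. Jackson's inequality states that a $C^\beta$ function on a cube is uniformly approximated by a polynomial of degree $m$, with error at most a constant times $m^{-\beta}$ times its norm. Growth bounds extend to $\mathcal H$-valued polynomials by taking inner products with unit vectors.

*Proof of Lemma 1.* Take a function with values in $[0.02,0.98]$ and Lipschitz constant $O(1/h)$, equal to $0.98$ on $Q$ and to $0.02$ outside $2Q$. By Jackson's inequality, a polynomial $\varphi$ of degree $O(1/h)$ approximates it within $0.01$ on $I$. Put

$$\phi_Q=\sum_{i=R}^{2R}\binom{2R}i\varphi^i(1-\varphi)^{2R-i}.$$

This is a binomial tail probability, so it lies in $[0,1]$. Outside $2Q$, it is at most $(4\varphi)^R\le e^{-R}\le\eta^2$. On $Q$, we have $1-\phi_Q\le\{4(1-\varphi)\}^R\le1/2$. □

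*Proof of Lemma 2.* There are $O((1+m)^{d-1})$ basis functions of degree $m$, each bounded by $C(1+m)^{d/2}$. For $W\in\mathcal E$, they contribute at most $Cn(1+m)^{2d}\sigma(m)$ to the supremum norm. All partial sums are therefore $O(n)$.

Let $M=K^3t_h\le\Gamma^2$, and let $W_M$ be the sum of the terms of degree at most $M$. Since $\Omega\ge2d+2$, inequality (5) gives

$$\|W-W_M\|_I\lesssim nM^{2d+1}\sigma(M)\le\Gamma^{4d+3-10d}\delta_h=o(\delta_h).$$

Expand $W_M(x)=\sum_lc_l\{(x-x_Q)/h\}^l$ around the center $x_Q$, where $l$ is a multi-index and $c_l\in\mathcal H_M$. By Bernstein's inequality, a polynomial of degree at most $M$ that is bounded by one on $[-1,1]$ is bounded at a complex point $z$ by $\exp(M|\operatorname{Im}\arccos z|)$. If $z$ is within $h\le1/4$ of $[-1/2,1/2]$, then $|\operatorname{Im}\arccos z|\le2h$. Cauchy's estimates thus give $\|c_l\|\lesssim ne^{2d_xMh}$.

On $Q$, each coordinate of $(x-x_Q)/h$ is at most $1/2$ in absolute value. Dropping the terms of degree above $D$ changes $W_M$ on $Q$ by at most $Cne^{2d_xMh}2^{-D}$. Since $Mh=2c_0K^3R$, this is below $\eta/8$ for some $D\lesssim K^3R$.

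Every $W\in\mathcal E$ is therefore within $\delta_h/4$, in $\|\cdot\|_Q$, of a ball of radius $O(n)$ in a fixed linear space of dimension

$$O(D^{d_x}M^{d_y})=O\big((K^3R)^dh^{-d_y}\big).$$

A volume argument covers this ball by balls of radius $\delta_h/4$. The logarithm of their number is at most the dimension times $\log(Cn/\eta)\lesssim R$. As $(K^3R)^dR\lesssim\Lambda$, the lemma follows. □

### Proof of Proposition 3

In each construction, the bounds on sides, degrees and norms do not involve $A$. The conditions in the definition of a fit then hold once $A$ is large enough.

**Hölder class.** For a cube $Q$ of side $h$, take the Taylor polynomial of $u$ in $x$ at the center, of order $\lceil\beta\rceil-1$. Apply $S_{1/h}$ to it and call the result $T_Qu$. Taylor's theorem and Jackson's inequality give

$$\|u-T_Qu\|_{2Q}\lesssim h^\beta.\tag{11}$$

Use the dyadic cubes of positive $G$-measure and side $h\asymp n^{-1/(2\beta+d_0+d_y)}$, with $g_Q=T_Qu$ and $q_Q=1$. Then $b\lesssim h^\beta$ and $N\lesssim h^{-d_0-d_y}$, as required.

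**Besov class.** We use an adaptive partition in the manner of Birman and Solomyak (1967). For a cube $U$ of side $t$, let $\pi_U$ be the $L_2(U)$ projection onto polynomials in $x$ of total degree less than $\ell$. Whitney's inequality in its averaged form (DeVore and Popov 1988) states that, for real $g$,

$$\int_U|g-\pi_Ug|^p\lesssim t^{-d_x}\int_{|v|\le t\sqrt{d_x}}\int_{U\cap(U-\ell v)}|\Delta^\ell_vg|^p\,dx\,dv .$$

It extends to $\mathcal H$-valued functions: apply it to a standard Gaussian linear functional of the function and take expectations.

Put $g_Q=S_{1/h_Q}\pi_{2Q}u$ and $q_Q=1$. The doubled cubes of one level have bounded overlap. Summing over the dyadic cubes of side $h$ with $2Q\subset I$, the definition of the class gives

$$\sum_Q\|u-g_Q\|^p_{L_p(2Q)}\lesssim h^{sp}.\tag{12}$$

Equivalence of norms for polynomials of fixed degree also gives $\|g_Q\|_{2Q}\lesssim h^{-d_x/p}$.

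We next pass to $L_2$. Let $s'=s-d_x(1/p-1/2)>0$ and $E(Q)=\|u-g_Q\|_{L_2(2Q)}$, for $Q\subset\mathcal X$ of small side $h$. Put $u_{Q,0}=g_Q$. For $i\ge1$, let $u_{Q,i}$ equal $g_{Q'}$ on each dyadic $Q'\subset2Q$ of side $2^{-i}h$.

On each such $Q'$, the difference $u_{Q,i}-u_{Q,i-1}$ is a polynomial in $x$ of degree less than $\ell$. Equivalence of norms and $p\le2$ give

$$\|u_{Q,i}-u_{Q,i-1}\|_{L_2(2Q)}\lesssim(2^{-i}h)^{-d_x(1/p-1/2)}\|u_{Q,i}-u_{Q,i-1}\|_{L_p(2Q)}.$$

By (12), the $\ell_p$ norm over $Q$ of the right side is $O((2^{-i}h)^{s'})$, and $u_{Q,i}\to u$ in $L_p(2Q)$. Summing over $i$ yields

$$\sum_{Q\subset\mathcal X:\,h_Q=h}E(Q)^p\lesssim h^{s'p}.\tag{13}$$

Start from the dyadic partition of side $h_0\asymp n^{-1/(2s+d)}$. Bisect a cube whenever $E(Q)^2>h_Q^{-d_y}/n$ and $h_Q>n^{-1/s'}$, and let $\mathcal Q$ be the final partition. By (13), the number of cubes bisected at level $h$ is $O(h^{s'p}(nh^{d_y})^{p/2})$. Since $s>d(1/p-1/2)$, summing over dyadic levels gives

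$$N\lesssim h_0^{-d}+n^{p/2}\sum_{h\le h_0}h^{p\{s-d(1/p-1/2)\}}\lesssim h_0^{-d}.$$

The final cubes with $h_Q\le n^{-1/s'}$ lie at a single level. By (13), their values of $E(Q)^2$ sum to $O(n^{-2})$. The values for the other final cubes sum to at most $N/n$. The density of $G$ is bounded, so $b^2\lesssim N/n\lesssim n^{-2s/(2s+d)}$.

**Piecewise class.** Choose dyadic sides $h_1\le h_0$ with

$$h_0\asymp n^{-1/(2\beta+d)},\qquad h_1\asymp\min\{h_0,n^{-1/(\gamma+d-1)}\}.$$

Starting at side $h_0$, bisect every cube whose double meets the zero set of some $\psi_i$, and stop at side $h_1$. Such a cube of side $h$ lies in $\bigcup_i\{|\psi_i|\le Ch\}$, so there are $O(h^{1-d_x})$ of them. Hence

$$N\lesssim h_0^{-d}+\sum_{h_1\le h\le h_0}h^{1-d}\lesssim h_0^{-d}+n^{(d-1)/(\gamma+d-1)}.$$

On a final cube whose double misses the zero sets, use (11) with the relevant $u_\omega$.

On the remaining cubes we use a variant of the construction of Newman (1964). Let $L=\lceil\log_2n\rceil$ and

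$$\nu(t)=\prod_{l=0}^L(1+2^lt)^{2L}.$$

This polynomial is nonnegative and has degree $O(\lambda^2)$. It is at least one for $t\ge0$, and at most $e^{C\lambda^3}$ on $[-1,1]$. If $1/n\le t\le1$, some $2^lt$ lies in $[1,2]$, and so $\nu(-t)/\nu(t)\le3^{-2L}\le1/n$.

Let $\tilde\psi_i$ be the Taylor polynomial of $\psi_i$ at the center of $Q$, of order $\lceil\gamma\rceil-1$. On $2Q$ we have $|\tilde\psi_i-\psi_i|\le Ch_1^\gamma$ and $|\tilde\psi_i|\le1$. Define

$$g_Q=\sum_\omega T_Qu_\omega\prod_{i=1}^J\nu(\omega_i\tilde\psi_i),\qquad q_Q=\prod_{i=1}^J\{\nu(\tilde\psi_i)+\nu(-\tilde\psi_i)\}.$$

These polynomials have degree $O(\lambda^2)$ in $x$ and size at most $e^{C\lambda^3}$ on $2Q$, and $q_Q\ge1$. They are admissible because $\theta\ge4$.

The ratio $g_Q/q_Q$ is a convex combination of the $T_Qu_\omega$, so it is bounded. Where every $|\psi_i|$ exceeds $Ch_1^\gamma+1/n$, the incorrect sign vectors have total weight at most $J/n$. The remaining points have $G$-measure $O(h_1^\gamma+1/n)$. Therefore

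$$b^2\lesssim h_0^{2\beta}+h_1^\gamma+1/n,$$

and $b^2+N/n\lesssim n^{-2\beta/(2\beta+d)}+n^{-\gamma/(\gamma+d-1)}$. □
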